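\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Nonnegative Factors versus Nonnegative Entries in Matrix Completion under Arbitrary Sampling:\\ An Algorithm and Sum-of-Squares Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} A low-rank matrix may have nonnegative factors, or only nonnegative entries. This paper compares the two properties in matrix completion when the observed values lie in $[0,1]$, the sampling distribution is arbitrary, and no bound is imposed on the other entries. For every constant $C$ and all large $n$, we construct a random nonnegative $n\times n$ matrix of rank at most $45$ and a set of $Cn$ positions at which its entries are $n^{\gamma}$-wise independent fair bits, where $\gamma=\gamma(C)>0$. With a rank bound $r$ of order $\log n$, the set can have $n(r\log n)^C$ positions, and the independence is $n^{\gamma/\log\log n}$-wise. On these instances, polynomial estimators and sum-of-squares relaxations of the corresponding degrees fail, although $O(nr)$ samples suffice with unlimited computation. The lower bounds are unconditional, but they cover these two classes of methods and not all polynomial-time algorithms. In contrast, a semidefinite program using $O(nq^2/\varepsilon^2)$ samples returns a matrix, not necessarily of low rank, whose expected squared error is within $\varepsilon$ of that of the best product of nonnegative factors with inner dimension $q$.

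\section{Introduction}
The subject of this paper is the following prediction problem.
\begin{definition}[Completion under arbitrary sampling]\label{def}
Let $(i,j,z)$ be a random element of $[m]\times[n]\times[0,1]$ with an unknown distribution. Given $N$ independent samples $(i_s,j_s,z_s)$, find a matrix $\hat M\in\R^{m\times n}$, of any rank, with small risk $\cR(\hat M):=\E(\hat M_{ij}-z)^2$.
\end{definition}
Here $[n]=\{1,\ldots,n\}$. The risk can be compared with three benchmarks: completion with nonnegative factors (NMFC), nonnegative low-rank completion (NLRMC), and low-rank completion (LRMC). With inequalities understood entrywise, they are
\begin{align}
\text{NMFC:}\quad&\inf\{\cR(XY): X\in\R^{m\times q},\ Y\in\R^{q\times n},\ X\ge0,\ Y\ge0\},\label{nmfc}\\
\text{NLRMC:}\quad&\inf\{\cR(XY): X\in\R^{m\times r},\ Y\in\R^{r\times n},\ XY\ge0\},\label{nlrmc}\\
\text{LRMC:}\quad&\inf\{\cR(XY): X\in\R^{m\times r},\ Y\in\R^{r\times n}\}.\label{lrmc}
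\end{align}
Xu, Yin, Wen and Zhang \cite{XYWZ} proposed an alternating direction algorithm for the sample version of \eqref{nmfc}. They observed that nonnegative factors improve recovery, and they left recovery guarantees open. We ask what nonnegative factors provide that low rank and nonnegative entries do not.

Counting parameters reveals no difference. Suppose that $z=M_{ij}$ for a matrix $M$ of rank at most $r$. After $O((m+n)r\varepsilon^{-1}\log(1/\varepsilon))$ samples, with high probability, every matrix of rank at most $r$ that fits the data is correct outside a set of positions of probability $\varepsilon$. This follows from the sign-pattern argument of \cite{SAJ}, but it gives no efficient algorithm. Efficient methods come close to this sample size if the sampling is uniform or if all entries of $M$ are bounded. One might expect $(m+n)\,\mathrm{poly}(r,\log(m+n))$ samples to be enough without either assumption.

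Our main result, Theorem \ref{thm:main} with Corollary \ref{cor:main}, shows that this is false for two broad classes of methods. The first consists of estimators that are low-degree polynomials in the observed values, with unlimited computation on the observed positions. The second consists of the sum-of-squares relaxations of the exact-fit problem for \eqref{nlrmc}. For $m=n$ and rank $45$, no sample size linear in $n$ is enough, up to a degree that is a power of $n$. For rank $r$ of order $\log n$, no sample size $n\,\mathrm{poly}(r,\log n)$ is enough, up to degree $n^{\gamma/\log\log n}$. The same instances apply to \eqref{lrmc}. The proof hides a system of three-variable parity equations in a matrix of rank eight.

For nonnegative factors the situation is different, and the proof is short. Theorem \ref{thm:alg} shows that one semidefinite program has expected risk within $17q\sqrt{(m+n)/N}$ of \eqref{nmfc}, for every distribution.

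The lower bounds have three limitations. They are asymptotic, with large constants. They use nonuniform sampling and large entries outside its support. Finally, they do not exclude every polynomial-time algorithm. Like other bounds based on parities, they hold even for noiseless data, which Gaussian elimination modulo $2$ can handle. The bound for polynomial estimators persists under random noise, where we know of no efficient method, but we have no reduction from a standard hardness assumption.

\subsection{Related Algorithms and Lower Bounds}
Under uniform sampling, nuclear-norm minimization recovers incoherent matrices \cite{CR}; see \cite{Yan} for an order-optimal bound and \cite{SN} for nonnegative entries. Kelner et al.\ \cite{KLLST} complete most rows and columns without incoherence, also under uniform sampling. Under arbitrary sampling, the standard tool is the max-norm \cite{SS}, and related methods handle online prediction \cite{HKS} and partial completion \cite{HKKMS}. These results need bounded entries or a norm bound. The link with rank is that a rank-$r$ matrix with \emph{all} entries in $[-1,1]$ has max-norm at most $\sqrt r$ \cite{LMSS}. Kubjas and Mets\"alampi \cite{KM} compare the feasibility versions of \eqref{nmfc} and \eqref{nlrmc} for small ranks.

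The hardness results of \cite{HMRW,CH} require the output to have low rank, so they do not apply to Definition \ref{def}. Hatami, Hosseini and Lovett \cite{HHL} found matrices of sign-rank three with very small discrepancy. Such examples obstruct the max-norm, but a fixed matrix cannot obstruct an estimator that is tailored to it. Barak and Moitra \cite{BM} obtained sum-of-squares lower bounds for \emph{tensor} completion, where an entry of a rank-one sign tensor of order three is already a parity of three variables. An entry of a rank-one sign matrix is a parity of only two, and two-variable systems yield to spectral methods. We know of no earlier low-degree or sum-of-squares lower bound for matrix completion in which the number of samples per row is superpolynomial in the rank.

We use several existing ideas. Lemma \ref{lem:parity} is the argument of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, and low-degree estimation is studied in \cite{SW}. The cancellation in Lemma \ref{lem:lookup} adapts linear index coding \cite{BBJK} and two-server private information retrieval \cite{WY,DG}. Lemma \ref{lem:types} is close to communication lower bounds for points and lines \cite{HHL,GHRS}. The statistical part of Theorem \ref{thm:alg} follows \cite{SS}.

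\subsection{Organization}
Section 2 reviews parity systems, constructs the instances, and proves the lower bounds, which are stated in Section 2.4. Section 3 presents and analyzes the algorithm for nonnegative factors. Section 4 lists the questions that remain.

\section{Construction and Lower Bounds}
\subsection{Background: relaxations and parity systems}
Given data $Z$ on a set $\Omega\subset[n]^2$, the exact-fit problem for \eqref{nlrmc} is to find $X\in\R^{n\times r}$ and $Y\in\R^{r\times n}$ such that
\begin{equation}\label{system}
(XY)_{ij}=Z_{ij}\quad\text{for }(i,j)\in\Omega,\qquad XY\ge0.
\end{equation}
Its sum-of-squares relaxation of degree $D$ \cite{Las} seeks a linear functional $\Lambda$ on the polynomials of degree at most $D$ in $(X,Y)$ with
\begin{equation}\label{sos}
\Lambda(1)=1,\qquad \Lambda(f^2h)\ge0,\qquad
\Lambda\big(f\cdot((XY)_{ij}-Z_{ij})\big)=0\quad\text{for }(i,j)\in\Omega.
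\end{equation}
Here $f$ is any polynomial and $h$ is any product of entries of $XY$, possibly empty, such that the argument of $\Lambda$ has degree at most $D$. A solution predicts the matrix $\Lambda(XY)$.

Next, let $\omega$ be a vector of $\pm1$ variables. For a set $I$ of variables, write $\omega^I$ for their product. A \emph{parity system} assigns a set $\partial e$ of variables to each element $e$ of a finite set $\Gamma$. For $E\subset\Gamma$, let $\partial E$ consist of the variables that belong to an odd number of the sets $\partial e$, $e\in E$. We call the system \emph{$(t,\lambda)$-expanding} if
\[
|\partial E|\ge |E|/\lambda\qquad\text{whenever }|E|\le t.
\]

\begin{lemma}\label{lem:parity}
Consider a $(t,\lambda)$-expanding system with $t\ge2$, and let $D_0=t/(2\lambda)$.
\begin{enumerate}
\item[(a)] If $\omega$ is uniformly random, any $t$ of the signs $\omega^{\partial e}$ are independent and uniform.
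\item[(b)] For every $\zeta\in\{\pm1\}^\Gamma$ there is a linear functional $\pE$ on the functions of $\omega$ of degree at most $D_0$ such that $\pE1=1$, $\pE f^2\ge0$ if $\deg f\le D_0/2$, and $\pE[f(\omega^{\partial e}-\zeta_e)]=0$ if $\deg f+|\partial e|\le D_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $1\le|E|\le t$, then $\partial E\ne\emptyset$, so $\E\,\omega^{\partial E}=0$. This proves (a).

Call $E$ small if $|E|\le t/2$. By expansion, distinct small sets $E$ have distinct sets $\partial E$. Also, if $E,E'$ are small and $|\partial(E\sd E')|\le D_0$, then $E\sd E'$ is small. For $|I|\le D_0$, put $\pE\,\omega^I=\prod_{e\in E}\zeta_e$ if $I=\partial E$ with $E$ small, and $\pE\,\omega^I=0$ otherwise. Then $\pE1=1$. Taking $E'=\{e\}$ gives $\pE\,\omega^{I\sd\partial e}=\zeta_e\pE\,\omega^I$ whenever $|I|+|\partial e|\le D_0$.

On sets of size at most $D_0/2$, the relation $\pE\,\omega^{I\sd J}\neq0$ is an equivalence relation. If $I,J,I_0$ lie in one class, then $\pE\,\omega^{I\sd J}=\pE\,\omega^{I\sd I_0}\,\pE\,\omega^{J\sd I_0}$. Hence $\pE f^2$ is a sum of squares of real numbers, one for each class.
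\end{proof}

\subsection{Main Construction}\label{sec:construction}
We begin with a matrix of rank at most three that has unit diagonal and a zero in every large principal submatrix.

\begin{lemma}\label{lem:types}
For every $\delta\in(0,1)$ there are a finite set $\cC$ and vectors $u_c,v_c\in\R^3$, $c\in\cC$, with $\langle u_c,v_c\rangle=1$, such that every $I\subset\cC$ with $|I|>\delta|\cC|$ contains $c,l$ with $\langle u_c,v_l\rangle=0$.
\end{lemma}
\begin{proof}
Let $L=\lceil2/\delta^2\rceil$, $Q=L!$, $H=4QL^2$ and $\cC=[L]\times[H]^2$. For $c=(k,a,b)$, set
\[
u_c=(ak+b+Q,\ k,\ 1),\qquad v_c=(1,-a,-b)/Q.
\]
Then $\langle u_c,v_c\rangle=1$. Suppose that $\langle u_c,v_l\rangle\ne0$ for all $c,l\in I$. Let $f$ be the indicator of the points $(k,ak+b+Q)$, and $g$ the indicator of the pairs $(a,b)$, as $(k,a,b)$ ranges over $I$. The supposition says that $g(a,b)f(k,ak+b)=0$ for all $k,a,b$. Put $h(k,y)=f(k,y+Q)-f(k,y)$. Averaging over $\cC$, we obtain
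\[
|I|/|\cC|\le\E_{a,b}\big[g(a,b)\,\E_k h(k,ak+b)\big].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(|I|/|\cC|)^2\le\E_{k,k'}\E_{a,b}\,h(k,ak+b)\,h(k',ak'+b).
\end{equation}
The terms with $k=k'$ contribute at most $1/L$. For $k\ne k'$, the vector $w=\frac{Q}{k'-k}(1,-k)$ is integral. Adding it to $(a,b)$ fixes $ak+b$ and increases $ak'+b$ by $Q$. Thus, with $\phi(a,b)=h(k,ak+b)f(k',ak'+b)$, the inner average in \eqref{cs} is
\[
\E_{a,b}\big[\phi((a,b)+w)-\phi(a,b)\big]\le\frac{2\|w\|_1}{H}\le\frac1L.
\]
Here we used $|\phi|\le1$ and cancelled the common part of $[H]^2$ and its translate. Hence $(|I|/|\cC|)^2\le2/L\le\delta^2$.
\end{proof}

Fix integers $\Delta\ge2$, $T\ge1$ and $t\ge2$. We aim for $\Delta^Tn$ entries that are $t$-wise independent. Put
\[
\theta=\frac1{2048\Delta},\qquad \delta=\frac17\Big(\frac\theta4\Big)^4,
\]
take $\cC$ from Lemma \ref{lem:types}, and define
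\[
K=|\cC|,\qquad S=2t(4/\theta)^{32K},\qquad g=\lceil K\log_2(2S)\rceil.
\]
Note that $g\ge64K$. We assume that
\begin{equation}\label{large}
n\ge8(16\Delta)^{gT}.
\end{equation}
Since $K$ depends only on $\Delta$, there is a constant $B=B(\Delta)$ such that \eqref{large} holds whenever $n\ge t^{BT}$.

A \emph{state} $x$ assigns to each coordinate $c\in\cC$ a bit $\beta_c(x)\in\{0,1\}$ and a value in $[S]$. A \emph{step of type $c$} flips the bit at $c$ and replaces the value at $c$ by any element of $[S]$. There are $KS$ steps from each state, and the reverse of a step is a step of the same type. Define
\[
J_l=\{c:\langle u_c,v_l\rangle=0\},\qquad \kappa_l(x)=(l,\,x|_{J_l}).
\]
We call $\kappa_l(x)$ a \emph{key}. Since $c\notin J_c$, a step of type $c$ from $x$ to $y$ satisfies $\kappa_c(x)=\kappa_c(y)$. We say that the step \emph{uses} this key. Introduce a sign variable $\sigma(\kappa)$ for each key $\kappa$, and let
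\begin{gather*}
U(x)=\sum_{c}\beta_c(x)u_c,\qquad V(x)=\sum_l\beta_l(x)\sigma(\kappa_l(x))v_l,\\
G(x,y)=\langle U(x)-U(y),\,V(x)-V(y)\rangle.
\end{gather*}

\begin{lemma}\label{lem:lookup}
The matrix $G$ has a factorization of inner dimension $8$ whose entries are affine in $\sigma$. If a step from $x$ to $y$ uses the key $\kappa$, then $G(x,y)=\sigma(\kappa)$.
\end{lemma}
\begin{proof}
Expanding the inner product gives a function of $x$, a function of $y$, and two inner products in $\R^3$. This proves the first statement.

For a step of type $c$, we have $U(x)-U(y)=\epsilon u_c$ with $\epsilon=\beta_c(x)-\beta_c(y)=\pm1$. Consider the term $l\ne c$ in $V(x)-V(y)$. If $c\in J_l$, it is orthogonal to $u_c$. If $c\notin J_l$, it is zero, because neither $\beta_l$ nor $\kappa_l$ changes. The term $l=c$ equals $\epsilon\sigma(\kappa)v_c$, and the second statement follows.
\end{proof}

Now let $n_0=(2S)^{KT}\le2^{gT}$ and $n_1=\lfloor n/n_0\rfloor$. Index $n_0n_1$ of the rows by tuples $i=(x^1,\ldots,x^T,\nu)$ of $T$ states and a label $\nu\in[n_1]$. Index $n_0n_1$ of the columns by $j=(y^1,\ldots,y^T,\nu')$ in the same way. Take $T$ copies $G^\tau$ of $G$ with separate variables $\sigma^\tau$, as well as sign variables $\xi_i$ and $\psi_j$. Let $\omega$ collect all these variables, and define
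\begin{equation}\label{matrix}
P_{ij}=\xi_i\psi_j\prod_{\tau=1}^TG^\tau(x^\tau,y^\tau),\qquad M_{ij}=\Big(\frac{1+P_{ij}}2\Big)^2,
\end{equation}
with $P_{ij}=0$ in the remaining rows and columns.

The matrix $M$ is nonnegative. The entrywise square of $G^\tau$ has a factorization of inner dimension $\binom92=36$. Expanding the square in \eqref{matrix}, and using $1+8^T+36^T\le45^T$, we can therefore write
\begin{equation}\label{factors}
M=X(\omega)Y(\omega)\quad\text{with inner dimension }r=45^T,
\end{equation}
where the entries of both factors have degree at most $2T$ in $\omega$.

Call a position $e=(i,j)$ \emph{admissible} if every $(x^\tau,y^\tau)$ is a step. Each indexed row has $n_1(KS)^T$ admissible positions. If the $T$ steps use the keys $\kappa^1,\ldots,\kappa^T$, Lemma \ref{lem:lookup} gives
\begin{equation}\label{xor}
P_e=\xi_i\psi_j\prod_\tau\sigma^\tau(\kappa^\tau)=:\omega^{\partial e},\qquad M_e=\frac{1+\omega^{\partial e}}2\in\{0,1\}.
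\end{equation}
The admissible positions thus form a parity system with $T+2$ variables per equation. It remains to find a large expanding subsystem.

\subsection{Expansion}
The row and column variables cancel around every cycle of positions. The next lemma shows that the key variables rarely do. The reason is that reusing one key usually changes several other keys that were waiting to be reused.

\begin{lemma}\label{lem:walk}
Consider at most $s/(32K)$ walks with prescribed initial states and prescribed lengths, of total length $s$, where $1\le s\le t$. Choose every step uniformly and independently. The probability that at most $s/16$ keys are used an odd number of times is at most $\theta^s$.
\end{lemma}
\begin{proof}
Reveal the walks in order, one step at a time. At the current state $x$, let $\cA$ be the set of types $l$ such that $\kappa_l(x)$ has already been used. We name three kinds of steps of type $c$.
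\begin{itemize}
\item The step is a \emph{repeat} if $c\in\cA$.
\item It is a \emph{cheap repeat} if $c\in\cA$ and at most three types $l\in\cA$ satisfy $c\in J_l$.
\item It is a \emph{collision} if its new value has occurred at coordinate $c$ in a state revealed earlier.
\end{itemize}
At most $2t$ states are revealed. Hence, given the past, a collision has probability at most $2t/S$.

Next, let $I$ be the set of types that would give a cheap repeat. Join $c,l\in I$ if $c\in J_l$ or $l\in J_c$. This graph has at most $3|I|$ edges, so by Tur\'an's theorem it has an independent set of size at least $|I|/7$. Lemma \ref{lem:types} gives $|I|\le7\delta K$. Hence, given the past, a cheap repeat has probability at most $7\delta$. A union bound over sets of steps yields
\begin{align*}
\Pr(\text{at least $s/(32K)$ collisions})&\le2^s(2t/S)^{s/(32K)}=(\theta/2)^s,\\
\Pr(\text{at least $s/4$ cheap repeats})&\le2^s(7\delta)^{s/4}=(\theta/2)^s.
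\end{align*}

Suppose that at most $s/16$ keys are used an odd number of times and that there are fewer than $s/(32K)$ collisions. It suffices to show that there are at least $s/4$ cheap repeats. At most $(s+s/16)/2=17s/32$ distinct keys are used, so at least $15s/32$ steps are repeats.

Consider a step of type $c$ that is not a collision. Each key $\kappa_l$ with $c\in J_l$ becomes an unused key, since it now contains a new value. The other keys do not change. Thus $\cA$ becomes
\[
(\cA\cup\{c\})\setminus\{l:c\in J_l\}.
\]
Such a step increases $|\cA|$ by at most one, and only if it is not a repeat. It decreases $|\cA|$ by at least four if it is a repeat that is not cheap. A collision, or the start of a walk, increases $|\cA|$ by at most $K$. The total increase is therefore at most
\[
\frac{17s}{32}+2K\cdot\frac{s}{32K}=\frac{19s}{32}.
\]
As $\cA$ is initially empty, at most $19s/128$ repeats are neither cheap nor collisions. The number of cheap repeats is at least $15s/32-s/32-19s/128=37s/128>s/4$.
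\end{proof}

\begin{lemma}\label{lem:expand}
Under \eqref{large}, there is a set $\Gamma$ of at least $\Delta^Tn$ admissible positions on which the system \eqref{xor} is $(t,\log_2n)$-expanding.
\end{lemma}
\begin{proof}
Put $d=8\Delta^T$ and $\lambda=\log_2n$. By \eqref{large}, $\lambda\ge g$. Keep each admissible position independently with probability
\[
p=\frac{d}{n_1(KS)^T}\le1,
\]
and regard the kept positions as edges between rows and columns. Their expected number is $dn_0n_1\ge4\Delta^Tn$. By Chebyshev's inequality, at least $2\Delta^Tn$ are kept with probability at least $7/8$.

First, we count short cycles. A cycle of length $\ell$ is specified by its $T$ initial states, $T\ell$ steps, and $\ell$ labels. The expected number of such cycles is at most $n_0(KS)^{T\ell}n_1^\ell p^\ell=n_0d^\ell$. Summing over $\ell<g$ gives at most
\[
n_0d^g\le(16\Delta)^{gT}\le n/8.
\]
With probability at least $7/8$, there are at most $n$ cycles shorter than $g$.

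Next, call a set $E$ of $s$ kept positions \emph{bad} if $1\le s\le t$, it contains no cycle shorter than $g$, and $|\partial E|<s/\lambda$. Every vertex of odd degree in $E$ contributes its variable $\xi_i$ or $\psi_j$ to $\partial E$. A bad set is therefore an edge-disjoint union of at most $s/\lambda$ paths and at most $s/g$ cycles. There are at most $2s/g\le s/(32K)$ pieces.

Order the pieces, and record for each its length, whether it is a path or a cycle, and whether it starts at a row or a column. There are at most $8^s$ records. Given a record, the remaining choices are as follows.
\begin{itemize}
\item Each piece has $n_0$ choices of initial states. A cycle of length $\ell$ has $\ell$ labels, and a path has $\ell+1$. Together these give at most
\[
n_1^s\,n^{s/\lambda}\,n_0^{s/g}\le n_1^s\,2^s\,2^{Ts}
\]
choices.
\item In each of the $T$ copies, fewer than $s/\lambda\le s/16$ keys are used an odd number of times. By Lemma \ref{lem:walk}, applied to each copy, there are at most $(\theta KS)^{Ts}$ choices of steps.
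\end{itemize}
The $s$ positions are distinct, so all are kept with probability $p^s$. The expected number of bad sets of size $s$ is thus at most
\[
\big(16\,d\,(2\theta)^T\big)^s=\big(128\,(2\Delta\theta)^T\big)^s\le8^{-s}.
\]
With probability at least $6/7$, there is no bad set.

The three events hold together with positive probability. For such an outcome, delete one position from each cycle shorter than $g$. At least $2\Delta^Tn-n\ge\Delta^Tn$ positions remain, and any subset of them that violated expansion would be bad.
\end{proof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:main}
For every integer $\Delta\ge2$ there is a constant $B$ with the following property. Let $T\ge1$, $t\ge2$ and $n\ge t^{BT}$ be integers, and put $r=45^T$. Then there are a set $\Gamma\subset[n]^2$ with $|\Gamma|\ge\Delta^Tn$ and a random nonnegative $n\times n$ matrix $M$ of rank at most $r$ such that:
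\begin{enumerate}
\item[(i)] The entries of $M$ on $\Gamma$ lie in $\{0,1\}$, and any $t$ of them are independent and uniform.
\item[(ii)] For every $Z\in\{0,1\}^\Gamma$, the relaxation \eqref{sos} with $\Omega=\Gamma$ has a solution of degree $D=\lfloor t/(6T\log_2n)\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Gamma$ from Lemma \ref{lem:expand} and $M$ from \eqref{matrix}, with $\omega$ uniformly random. Part (i) follows from \eqref{xor} and Lemma \ref{lem:parity}(a).

For (ii), apply Lemma \ref{lem:parity}(b) with $\zeta=2Z-1$, noting that $3TD\le D_0$. With the factors in \eqref{factors}, set
\[
\Lambda(f)=\pE\, f(X(\omega),Y(\omega)).
\]
Then $\Lambda(1)=1$. Let $h$ be a product of $k$ entries of $XY$, where $2\deg f+2k\le D$. By \eqref{matrix}, the substitution turns $f^2h$ into the square of a function of degree at most
\[
2T\deg f+(T+2)k\le3TD/2\le D_0/2.
\]
Hence $\Lambda(f^2h)\ge0$. For $e\in\Gamma$, the substitution turns $(XY)_e-Z_e$ into $(\omega^{\partial e}-\zeta_e)/2$. If $\deg f\le D-2$, then $2T\deg f+T+2\le D_0$, so the equality constraints in \eqref{sos} hold as well.
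\end{proof}

An estimator is \emph{polynomial of degree $D$} if each entry of $\hat M$ is a real polynomial of degree at most $D$ in $z_1,\ldots,z_N$. Its coefficients may depend in any way on the sampled positions, on the distributions of the positions and of $M$, and on independent randomness.

\begin{corollary}\label{cor:main}
For every integer $C\ge1$ there is $\gamma>0$ such that the following holds for all large $n$, in each of two regimes:
\begin{enumerate}
\item[(a)] $r=45$, $N\le Cn$, and $2\le D\le n^\gamma$;
\item[(b)] $r$ is the least power of $45$ with $r\ge\log_2n$, $N\le n(r\log_2n)^C$, and $2\le D\le n^{\gamma/\log\log n}$.
\end{enumerate}
There are a distribution of positions and a random nonnegative $n\times n$ matrix $M$ of rank at most $r$, with $z=M_{ij}\in\{0,1\}$, such that every polynomial estimator of degree $D$ has $\E\,\cR(\hat M)\ge0.24$. Moreover, for every sample, the degree-$D$ relaxation of \eqref{system} has a solution with $\cR(\Lambda(XY))\ge0.96$.
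\end{corollary}
\begin{proof}
In Theorem \ref{thm:main}, take $\Delta=25C$ in regime (a) and $\Delta=25\cdot45^{2C}$ in regime (b). Take $T=\log_{45}r$ and $t=\lfloor n^{1/(BT)}\rfloor$. Then $N\le|\Gamma|/25$. Since $T=1$ in (a) and $T=O(\log\log n)$ in (b), we have $D\le t/(6T\log_2n)$ for small $\gamma$ and large $n$.

Sample positions uniformly from $\Gamma$, and condition on them and on the randomness of the estimator. At least a fraction $0.96$ of $\Gamma$ is unobserved. For an unobserved $e\in\Gamma$, part (i) makes $M_e-\frac12$ orthogonal to every monomial of degree less than $t$ in the observed values. Hence
\[
\E(\hat M_e-M_e)^2=\E\big(\hat M_e-\tfrac12\big)^2+\tfrac14\ge\tfrac14,
\]
which proves the first claim. For the second, apply part (ii) with $Z_e=M_e$ at the observed positions and $Z_e=1-M_e$ at the others.
\end{proof}

On these instances the benchmark \eqref{nlrmc} is zero, and the constant prediction $1/2$ has risk $0.25$. For large $C$ and the largest allowed $N$, with high probability every true solution of \eqref{system} is correct on most of $\Gamma$. The relaxation, by part (ii), admits every assignment of bits to the unobserved positions of $\Gamma$.

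If each $z$ is flipped independently with a small probability $\eta$, the first half of the proof is unchanged. Polynomial estimators then still have expected risk at least $0.24$, whereas $\cR(M)=\eta$.

\section{Algorithm and Recovery for Nonnegative Factors}
\subsection{Main Algorithm}
The construction above relies on cancellation among large terms. Nonnegative factors permit no cancellation, so large terms can be replaced by bounded ones.

The max-norm $\|W\|_{\max}$ is the least value of $\max_i\|x_i\|\cdot\max_j\|y_j\|$ over all representations $W_{ij}=\langle x_i,y_j\rangle$ in a Hilbert space. Equivalently, $\|W\|_{\max}\le\rho$ if and only if $W$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $\rho$ \cite{SS}.

\begin{lemma}\label{lem:dom}
For all nonnegative $X\in\R^{m\times q}$ and $Y\in\R^{q\times n}$, there is $W$ with $\|W\|_{\max}\le2q$ such that
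\[
|W_{ij}-z|\le|(XY)_{ij}-z|\qquad\text{for all }i,j\text{ and all }z\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $\varphi(0)=0$ and $\varphi(a)=\min\{a,4/a\}=2e^{-|\log(a/2)|}$ for $a>0$. Set $W_{ij}=\sum_k\varphi(X_{ik}Y_{kj})$.

The functions $h_a(b)=\sqrt2\,e^{a-b}\mathbf 1_{b\ge a}$ are unit vectors in $L^2(\R)$ with $\langle h_a,h_{a'}\rangle=e^{-|a-a'|}$. Take $a=\log(X_{ik}/2)$ and $a'=-\log Y_{kj}$, and use the zero vector for a zero entry. This shows that each of the $q$ terms of $W$ has max-norm at most $2$.

We have $0\le W_{ij}\le(XY)_{ij}$, with equality on the right if $(XY)_{ij}\le2$. If $(XY)_{ij}>2$, then $|W_{ij}-z|\le\max\{z,(XY)_{ij}-z\}=(XY)_{ij}-z$.
\end{proof}

Let $\ell$ be the Huber function: $\ell(a)=a^2$ for $|a|\le1$, and $\ell(a)=2|a|-1$ otherwise. The algorithm has two steps:
\begin{subequations}\label{alg}
\begin{align}
\hat W&\in\arg\min\Big\{\frac1N\sum_{s=1}^N\ell(W_{i_sj_s}-z_s):\|W\|_{\max}\le2q\Big\},\label{alg1}\\
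\hat M_{ij}&=\min\{1,\max\{0,\hat W_{ij}\}\}.
\end{align}
\end{subequations}
Step \eqref{alg1} is a semidefinite program, solvable to any prescribed additive accuracy in polynomial time. An inexact solution adds that accuracy to the bound below.

\subsection{Recovery}
\begin{theorem}\label{thm:alg}
For every distribution in Definition \ref{def}, the output of \eqref{alg} satisfies
\[
\E\,\cR(\hat M)\le\inf_{X\in\R_+^{m\times q},\ Y\in\R_+^{q\times n}}\cR(XY)+17q\sqrt{\frac{m+n}N}.
\]
\end{theorem}
\begin{proof}
Put $\cR_\ell(W)=\E\,\ell(W_{ij}-z)$. Fix $X,Y\ge0$ and let $W^*$ be given by Lemma \ref{lem:dom}. Since $\min\{a^2,1\}\le\ell(a)\le a^2$, we have
\[
\cR(\hat M)\le\cR_\ell(\hat W),\qquad\cR_\ell(W^*)\le\cR(XY).
\]
The function $\ell$ is $2$-Lipschitz. With independent uniform signs $\epsilon_s$, symmetrization and contraction \cite[Chapter 26]{SB} give
\[
\E\,\cR_\ell(\hat W)-\cR_\ell(W^*)\le\frac4N\,\E\sup_{\|W\|_{\max}\le2q}\sum_s\epsilon_sW_{i_sj_s}.
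\]
By Grothendieck's inequality, the supremum is at most $2qK_G\max_{x,y}\sum_s\epsilon_sx_{i_s}y_{j_s}$, where $x,y$ are sign vectors and $K_G<1.783$. This is a maximum of $2^{m+n}$ sums of $N$ independent signs, so its expectation is at most $\sqrt{2N(m+n)\log2}$. Finally, $8K_G\sqrt{2\log2}<17$.
\end{proof}

The two kinds of nonnegativity can also be compared by the criterion of Theorem \ref{thm:main}(i), with no reference to an algorithm.

\begin{proposition}\label{prop}
Let $k=\lceil\log_2(4n)\rceil$, and let $M$ be a random $n\times n$ matrix with nonnegative factors of inner dimension $q$. If its entries on $\Gamma$ are $2k$-wise independent and uniform in $\{0,1\}$, then $|\Gamma|\le32(4q+1)^2kn$.
\end{proposition}
\begin{proof}
We may assume $|\Gamma|\ge n$. Put $d=\lceil|\Gamma|/n\rceil\le2|\Gamma|/n$. Duplicate rows and columns, distributing their positions among the copies, so that each copy has at most $d$ positions. There are then at most $2n$ rows and $2n$ columns. Let $A$ equal $2M-1$ at these positions and zero elsewhere.

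By Lemma \ref{lem:dom}, the nonzero entries of $A$ extend to a matrix of max-norm at most $4q+1$, and hence of nuclear norm at most $2n(4q+1)$. Therefore $|\Gamma|\le2n(4q+1)\|A\|_2$ for every outcome.

The matrix Khintchine inequality \cite{MJCFT} states that
\[
\E\operatorname{tr}\Big(\sum_e\epsilon_eA_e\Big)^{2k}\le(2k-1)^k\operatorname{tr}\Big(\sum_eA_e^2\Big)^k
\]
for symmetric matrices $A_e$ and independent uniform signs. Its left side is the same for $2k$-wise independent signs. Applied to the symmetric dilation of $A$, it gives $\E\|A\|_2^{2k}\le4n(2kd)^k\le(4kd)^k$. Thus $|\Gamma|^2\le16n^2(4q+1)^2kd$, and the claim follows.
\end{proof}

Nonnegative factors therefore allow only $O(nq^2\log n)$ entries to be independent to this order. By Theorem \ref{thm:main}, nonnegative entries and a rank bound $r$ of order $\log n$ allow $n(r\log n)^C$ of them, for every fixed $C$ and large $n$.

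\section{Conclusions}
Under arbitrary sampling with bounded observations, nonnegative factors make the optimal prediction error attainable in polynomial time from $O((m+n)q^2/\varepsilon^2)$ samples. Low rank and nonnegative entries give no comparable guarantee for polynomial estimators or sum-of-squares relaxations, even at degrees far above logarithmic. These results concern the models, and they say nothing about the convergence of the alternating direction algorithm of \cite{XYWZ}.

Three questions remain. The first is whether the noisy instances of Section 2 are hard for all polynomial-time algorithms under a standard assumption. The second is how fast the required number of samples per row grows with $n$ at a fixed rank. The third is whether $q^2$ can be reduced to $q$ in polynomial time.

\end{document}
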